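# Worst-Case Comparison of First-Fit Decreasing and Best-Fit Decreasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Demers, Ullman, Garey and Graham gave lists on which best-fit decreasing (BFD) uses 10/9 as many bins as first-fit decreasing (FFD), and lists on which FFD uses 11/10 as many as BFD. They asked how far apart the two algorithms can be. We show that neither ever uses more than 10/9 times as many bins as the other, up to an additive constant. Their first example is therefore asymptotically the worst possible. The second is not: we construct lists with FFD(L) = (247/224)BFD(L). These lists contain items just below 1/8, and we show that 11/10 is the exact asymptotic bound when all items exceed 1/8. For unrestricted lists, the worst asymptotic value of FFD(L)/BFD(L) is left between 247/224 and 10/9.

## 1. Introduction

A list L of numbers in (0, 1] is to be packed into bins of capacity 1, and L\* is the least number of bins that suffices. The two standard fast algorithms take the items in nonincreasing order.

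ALGORITHM FFD. Put each item into the leftmost bin that has room for it.

ALGORITHM BFD. Put each item into the fullest bin that has room for it, the leftmost one in case of a tie.

Both have asymptotic worst-case ratio 11/9 against L\* [4], [5]. For FFD, the proof was shortened by Baker [1] and the best additive constant was found by Dósa [2]. These results say little about how the two algorithms compare on the same list.

The closest work on that question is [5, §3], which continues [3] and [4]. It shows that FFD(L) = BFD(L) if L ⊆ [1/5, 1], and that BFD(L) ≤ FFD(L) if L ⊆ [1/6, 1]. It also exhibits lists with arbitrarily large L\* and BFD(L)/FFD(L) = 10/9, and others with FFD(L)/BFD(L) = 11/10. The upper bounds that follow from [5] are 6/5 and 11/9, respectively. The extreme values of the ratio are asked for in [5, §5(ii)], and we know of no later improvement of these four bounds. Comparisons on unsorted lists, a different problem, are studied by Levin [6].

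Our results are as follows, with O(1) denoting an absolute constant.

1. For every α < 1/8 there are lists L ⊆ (α, 1] with arbitrarily large L\* and FFD(L) = (247/224)BFD(L).
2. For all lists, BFD(L) ≤ (10/9)FFD(L) + O(1).
3. For all lists, FFD(L) ≤ (10/9)BFD(L) + O(1).
4. For all lists L ⊆ (1/8, 1], FFD(L) ≤ (11/10)BFD(L) + O(1).

The examples of [5] show that the coefficients in (2) and (4) are best possible, and (1) shows that the threshold 1/8 in (4) is best possible. We do not know whether the coefficient in (3) can be lowered.

Weighting functions, k-bins, and discounts for items that leave room for another item all come from [5]. Here the weights depend on the two executions as well as on the sizes, and they serve to compare the two packings bin by bin.

## 2. A list which favors best-fit decreasing

In the 11/10 example of [5], a misplaced item makes FFD lose one smaller item. In the following list, half of the misplaced items make it lose three.

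**THEOREM 2.1.** *For every α < 1/8 and n ≥ 1, there is a list L ⊆ (α, 1] with BFD(L) = L\* = 224n and FFD(L) = 247n.*

*Proof.* Let N = 56n. Choose 0 < δ < 1/400 with 1/8 − 5δ > α, and form L as follows.

| size | 2/3 | 5/8+3δ | 3/8−2δ | y = 1/4+4δ | z = 1/6 | v = 1/8+δ | t = 1/8−5δ |
|---|---|---|---|---|---|---|---|
| copies | N | N | 4N | 2N | 2N | 2N | N |

After the first three sizes, both algorithms have, from left to right, N bins with room 1/3 = 2z, then N bins with room 3/8 − 3δ = 2v + t, then 2N bins with room y.

BFD puts the y's into the third group, the z's in pairs into the first, and v, v, t into each bin of the second. All 4N bins are full.

FFD puts one y into each bin of the first two groups, and one z into each bin of the third. The room left is 1/12 − 4δ, 1/8 − 7δ and 1/12 + 4δ, respectively, which is always less than t. The v's then go seven to a new bin, and 7v + t > 1. Finally the t's go eight to a bin. The total is 4N + 2N/7 + N/8 = 247n. ∎

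## 3. Comparing the two packings

Let L be in nonincreasing order, with items of equal size regarded as distinct. We write u ⪰ v if u is v or precedes v. *Time u* is the moment at which u is about to be placed. The *gap* of a bin is its unused room. Both algorithms have this property:

(3.1) An item is put into a bin whose gap is at least that of an earlier bin only if it does not fit in the earlier bin.

Let 𝒬 be the algorithm whose number of bins we wish to bound, and 𝒫 the other. We may delete everything after the item x that opens the last bin of 𝒬. If x ≤ 1/10, all other bins of 𝒬 are more than 9/10 full, and (2) and (3) follow. If x > 1/5, the two algorithms use equally many bins [5, Theorem 3.5]. So assume

1/10 < x ≤ 1/5.

An item is *large* if it is at least 2x, and *small* otherwise.

A *k-piece* is an item in (1/(k+1), 1/k], and a *k-bin* is a bin whose first item is a k-piece. The first k items of a k-bin form its *core*. While the core is incomplete, the gap is at least 1/k and exceeds all earlier gaps. So no new bin is opened during that time, and by (3.1) no core item fits in an earlier bin.

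An *inversion* (g, h) is a pair of nonempty bins in which the left one has gap g and the right one has gap h < g.

**LEMMA 3.1.** *Let the right bin of an inversion (g, h) be a k-bin. If k ≥ 2, its core is complete and all core items exceed g, so kg + h < 1. If k = 1, then g + h < 1/2.*

*Proof.* The case k ≥ 2 follows from the remarks above. If k = 1, the first item of the right bin is no larger than that of the left bin. So the right bin has a second item, which exceeds g by (3.1). ∎

In particular h < 1/3, so the two runs place all items exceeding 1/3 identically.

**LEMMA 3.2.** *Let κ ≤ min(2t, 1), and take an initial segment of L whose items are all at least t. Suppose that at no time u in the segment does FFD have an inversion (g, h) with g ≥ κ and h ≥ u. Then each item of the segment fits in equally many nonempty bins in the two runs. If either run puts it into a gap of at least κ, the other puts it into the same bin, on top of the same items.*

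*Proof.* We use induction. Each bin has the same gap in both runs when its gap first falls below κ. After that it can take at most one more item of the segment. The number of such bins in which u fits is the number whose gap on falling below κ was at least u, less the number of items that such bins have since taken. This is the same in both runs.

If the number is positive, BFD chooses one of these bins. So does FFD, since otherwise there is a forbidden inversion. If it is zero, both runs choose among identical bins, and different choices would again give a forbidden inversion. ∎

By Lemma 3.1, the hypothesis holds when t is just above 1/5 and κ = 2t. Hence the runs agree on which items exceeding 1/5 are core items, and on their bins.

Call a bin a *base bin* if its core is completed by items exceeding 1/5, and *late* otherwise. There are m base bins, the same in both runs. At most one late bin contains an item exceeding 1/5. A base k-bin is *regular* if its core consists of k-pieces. All but at most three base bins are regular.

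The *fixed part* of a base bin is its core, together with the large items that follow it for as long as these are the same in both runs. Let γ be the gap left by the fixed part. The remaining items of the bin form a list P = (p₁, p₂, …) under 𝒫 and a list Q = (q₁, q₂, …) under 𝒬. Since x opens a new bin under 𝒬, we have Σqᵢ > γ − x. The bin is *wide* if γ ≥ 3x, and *narrow* otherwise. We use three facts repeatedly.

**(A)** If p₁ or q₁ is large, then γ < 4x, so that list has at most one further item, which is small. This is Lemma 3.2 with t = 2x and κ = 4x.

**(B)** A regular k-bin with k ≥ 2 has γ < 1/(k+1). If a regular bin has γ ≥ 2x, its fixed part is complete before any small item is placed. In a wide regular bin, and in a regular 2-bin with γ ≥ 2x, the fixed part is just the core. Among such bins with the same k, γ is nondecreasing from left to right.

**(C)** If a regular 2-bin has γ = h ≥ 2x, then 2γ′ + h < 1 for the value γ′ of every regular bin. Indeed, its second core item is at most (1 − h)/2 and fits in no 1-bin, and all earlier items are large and identically placed. The other regular bins have γ′ < 1/3.

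We now define the weights. For a k-piece u with 5 ≤ k ≤ 9, put

W₀(u) = 8/k if ku + x ≤ 1, and W₀(u) = 9/k otherwise.

This function is nondecreasing. Call a core item of a late bin of 𝒬 a *marker* if it is at most 1/5. In particular x is a marker. For any item u, let w(u) be the value of W₀ at the first marker at or after u. Put e(u) = w(u) − 1 and ω = max w. Then 0 ≤ e(u) ≤ 4/5, and

- e(u) ≤ 1/2, 2/7, 1/8, 0 when u ≤ 1/6, 1/7, 1/8, 1/9, respectively;
- e(u) ≤ 1/3, 1/7, 0 when ku + x ≤ 1 for k = 6, 7, 8, respectively.

No marker fits in a base bin of 𝒬 when it is placed. This gives a fourth fact.

**(D)** If q₁ + ⋯ + qᵢ₋₁ + u ≤ γ for an item u, then qᵢ exists and w(qᵢ) ≥ w(u). If γ − q₁ − ⋯ − qᵢ₋₁ ≥ 2x, then w(qᵢ) = ω.

The *i-th term* of a base bin is w(pᵢ) − w(qᵢ), where missing items have weight 0. The *raw loss* of the bin is the sum of its terms. By (D), the first term is never positive.

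We shall give some items a *bonus* between 0 and 3, and put W = w + bonus. The *loss* of a base bin is W(P) − W(Q).

**LEMMA 3.3.** *Suppose that every small item with a positive bonus precedes some item which 𝒫 puts into a base bin with gap at least 2x. If the losses of the regular bins total at most ρm + O(1), where ρ ≥ 1/2, then 𝒬(L) ≤ (1 + ρ/9)𝒫(L) + O(1).*

*Proof.* Cores are filled one after another. So in each run, all but O(1) late bins have a core of k k-pieces that either all have W₀ = 9/k or all have W₀ = 8/k. In the first case no further item fits. In the second case the gap lies in [x, 1/6), so there is room for exactly one more item, which has w ≤ 3/2.

Under 𝒬 this room is used, so each of these bins weighs at least 9. Under 𝒫, items of size at most 1/5 enter late bins only when all base gaps are below 1/5, so they carry no bonus. Each of these bins therefore weighs at most 19/2. The total weight is the same in both packings, and so

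9(𝒬(L) − m) ≤ (19/2)(𝒫(L) − m) + ρm + O(1). ∎

Every bin holds at most nine items, so we may always disregard O(1) bins.

Our last lemma says that in the 1-bins BFD is usually no further ahead than FFD. In a 1-bin, let G be the gap left by the first item. Let f₁, f₂, … and b₁, b₂, … be the subsequent items under FFD and BFD, respectively. Position l is *leading* if l = 1, or if f₁, …, fₗ₋₁ exist and

G − f₁ − ⋯ − fₗ₋₁ ≥ f₁.

An item u is *admissible* if, in every 1-bin, position l is leading whenever fₗ₊₁ ⪰ u. Items preceding an admissible item are admissible. Since G < 1/2, every item exceeding 1/8 is admissible.

**LEMMA 3.4.** *If position l is leading and bₗ is admissible, then fₗ exists and fₗ ⪰ bₗ.*

*Proof.* Let u = bₗ, in bin j, be the earliest counterexample. Consider an item v ⪰ u that BFD adds to one of the first j bins. It is at most the value G of bin j. Since position l is leading and FFD has not yet filled it, v fits in bin j under FFD. So FFD also puts v into one of the first j bins.

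Once u has been placed, FFD has fewer items than BFD in bin j. It therefore has more in some bin i < j. By admissibility and the choice of u, each item that BFD has added to bin i is no larger than FFD's item in the same position. Hence u fits in bin i under BFD, and the gap of bin i at time u must exceed that of bin j.

This is impossible if l = 1. If l > 1, the gap of bin j at time u is at least f₁ ≥ b₁. Then b₁ also fitted in bin i, contrary to (3.1). ∎

From now on, statements about γ, P, Q and losses refer to regular bins.

## 4. The upper bound for best-fit decreasing

**THEOREM 4.1.** *For all lists L, BFD(L) ≤ (10/9)FFD(L) + O(1).*

*Proof.* Take 𝒬 = BFD and 𝒫 = FFD. We verify Lemma 3.3 with ρ = 1. Each small item given a bonus below precedes the item p₁ of a bin with |P| ≥ 2, as that lemma requires.

**Case 1. The item x is not admissible.** We use no bonuses.

Some 1-bin has 2x ≤ G − f₁ − ⋯ − fₗ₋₁ < f₁ for some l ≥ 2. Thus G > 4x and f₁ < 1/2 − 2x < 3/10. Any core item of a 2-bin that exceeds 3/10 must then exceed 4x, and two such items leave a gap below 2x.

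It follows that regular 2-bins have γ < 2x. By Lemma 3.1, FFD has no inversion with g ≥ 3x and h ≥ 2x. So wide bins are 1-bins, and by Lemma 3.2 their lists contain only small items.

Consider a bin with |P| = k, where k ≤ 4. If it is wide, the positions l < k are leading, and Lemma 3.4 gives

qₗ ≤ max(pₗ, 1/8) < pₗ + 1/40.

Hence, for wide bins and trivially for narrow ones,

(4.1) γ − q₁ − ⋯ − qᵢ₋₁ > pᵢ + 1/20 for i < k.

By (D), the first k − 1 terms are nonpositive. If k ≥ 2 and pₖ > 1/8, the bin is a 1-bin. Lemma 3.4 then gives qₗ ≤ pₗ for all l < k, so the last term is nonpositive too.

Call the bin *k-short* if |Q| = k − 1. We have shown that short bins lose at most 9/8, and the others at most 1/8. Let nₖ be the number of k-short bins (k = 2, 3, 4), and r the number of bins that are not short.

**CLAIM 4.1.1.** n₂ ≤ 3r + O(1).

*Proof.* The 2-short bins are narrow. Let n′ of them have a large q₁, and let r₁ be the number of bins in which P is a single large item. Then n′ ≤ r₁ + O(1).

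If the 2-short bins do not all have a large q₁, let θ be the last small q₁ among them. Let δ be the value of γ in its bin, so that 2x ≤ δ < θ + x. By the best-fit rule, every 2-short bin with small q₁ has γ ≤ δ, and hence p₁ < θ.

While FFD places the small items u ⪰ θ, the bin of θ still has gap δ. These items therefore go to its left. They do not go to wide bins, since that would give an excluded inversion. Counting the items u ⪰ θ in all the lists gives

n₂ ≤ 2n′ + r₁ + 2(r − r₁) + O(1) ≤ 3r + O(1). ∎

**CLAIM 4.1.2.** 2n₃ ≤ r + n₂ + O(1) and 3n₄ ≤ r + n₂ + n₃ + O(1).

*Proof.* Fix k ∈ {3, 4} with nₖ ≥ 2. Let I and J be the leftmost and rightmost k-short bins, and let φ be the item q₁ of J. Each k-short bin satisfies

(k − 1)pₖ₋₁ + x ≤ γ < (k − 1)φ + x,

so pₖ₋₁ < φ. Thus FFD puts no small item u ⪰ φ to the right of I or into a late bin. Under BFD at time φ, the item φ fits in no narrow bin and in no wide bin left of J.

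In I there is a least l < k with qₗ > pₗ. This item is at most 1/8. It was put into a gap of at least 2x, so it precedes φ. Hence φ ≤ 1/8.

Now count the items u ⪰ φ in each list. By (4.1), in every bin P has at most one more of them than Q. Also by (4.1), in every k-short bin other than I and J, the list Q has k − 1 of them, while P has none. In wide bins right of I, P has none. The totals over all P and all Q agree to within O(1). This proves the inequality for k = 4.

For k = 3, it remains to see that 4-short bins lie to the right of I. In a 4-short bin, q₁ and q₂ are put into gaps of at least 2x, and q₁ + q₂ ≤ γ − x. If the bin were left of I, the first two items of Q in I would be no larger, and I would have room for a third. ∎

The claims give n := n₂ + n₃ + n₄ ≤ 7r + O(1). The total loss is at most 9n/8 + r/8 ≤ m + O(1), as required.

**Case 2. The item x is admissible.** In a 1-bin, Lemma 3.4 gives qₗ ≤ pₗ for all l < |P|. So no term of a 1-bin is positive.

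*Case 2a. Some 3-bin has |P| ≥ 2.* Its last core item c is large, and 1/4 < c ≤ (1 − 2x)/3 < 4/15. In any bin with γ ≥ 4/15, both p₁ and q₁ precede c. So a bin with |P| ≥ 2 is of one of two kinds:

- it is a 1-bin with |P| = 2 in which p₁ and q₁ are both large; or
- it has γ < 4/15, and P consists of two small items with e(p₂) ≤ 2/7.

Let θ be the last small q₁ among the bins with |P| = 2 and |Q| = 1, if there is one. Give a bonus of 2/7 to the small items u ⪰ θ, and 6/7 to the large items.

Bins with |P| ≤ 1 and bins of the first kind lose at most 6/7. A bin of the second kind with |Q| ≥ 2 loses at most 2/7 + 4/7. If |Q| = 1 and q₁ is large, it loses at most 9/7 + 4/7 − 6/7 = 1. If |Q| = 1 and q₁ is small, then p₁ < θ as in Claim 4.1.1, and it loses at most 9/7 − 2/7 = 1.

*Case 2b. No 3-bin has |P| ≥ 2.* Call a 2-bin with |P| ≥ 2 *low* if p₁ is small, and *high* if p₁ is large. If there are no such bins, no raw loss is positive. Otherwise (C) gives γ < 4x for every bin.

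Let θ + x and η + x be the values of γ in the leftmost low and the leftmost high bin. A threshold is infinite if there is no such bin. By (B) and the first-fit rule:

- All items of P in low bins are at most θ.
- In high bins p₁ ≤ η, because p₁ < 3x and so p₁ fits in the leftmost high bin.
- If θ < 2x, every high bin lies to the right of the leftmost low bin. It then has p₁ > θ + x and p₂ ≤ θ.

Let μ be the maximum of e(p₂) over the low and high bins, so that μ ≤ 1/2. Give a bonus of μ to each item that is large or exceeds θ. Give a further μ to each item that exceeds η. No small item of P in a low or high bin has a bonus.

A bin with |P| = 1 loses at most 2μ. A 1-bin loses at most the bonus of P. This is at most 2μ unless P has three small items exceeding θ, or has p₁ > η and p₂ > θ. In those two cases the bonus is 3μ, with θ < 2x and γ > 2θ + x. Applying (C) to the 2-bin that attains μ then gives 6p₂ + 2x < 1 for that bin. So p₂ < 2/15 there, and 3μ ≤ 6/7.

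A low or high bin with |P| = 2 and |Q| ≥ 2 loses at most 2μ. If instead |Q| = 1, then q₁ exceeds θ or η, respectively. The bonus of Q then exceeds that of P by at least μ, and the loss is at most 1.

A 2-bin with |P| = 3 is low and has p₃ < 1/9. If q₁ is small, then q₁ < p₁ + p₃, the second term is nonpositive, and the loss is at most 1. If q₁ is large and |Q| = 2, the loss is at most w(p₂) − μ ≤ 1.

There remain the 2-bins with |P| = 3 and |Q| = 1. Suppose there are some, and let y\* be the last of their items q₁. Let p be the item p₂ of the leftmost 2-bin with |P| = 3. Then p < 1/8 and y\* > 2p, and all other 2-bins with |P| = 3 have p₁ ≤ p.

Increase the bonus of each item u ⪰ y\*, if necessary, until W(u) ≥ 2w(p). The remaining bins, with one possible exception, now lose at most 1. We must recheck the bins whose item p₁ = y has had its weight raised to 2w(p), which is either 2 or 9/4.

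Suppose P = (y). If w(p) = 1, the loss is at most 1. Otherwise ω ≥ 9/8 and μ ≥ 1/8. The list Q cannot be a single small item, for then the bin would be narrow and BFD would have preferred it for y\*. So Q has two items or a large item. Either way W(Q) ≥ 5/4, and the loss is at most 1.

Suppose P = (y, s). Then γ exceeds the value for the bin of y\*. If this were a 2-bin, it would lie right of that bin, in which y < 3x would have fitted. So it is a 1-bin, and w(q₂) ≥ w(s).

- If w(p) = 1, the loss is at most 2 + μ − ω ≤ 1.
- If w(p) = 9/8, then 8p + x > 1, while (C) gives 6p + 2s + x < 1. Hence 8s + x < 1 and s < p ≤ θ, so W(P) = 13/4. If q₁ is large, W(Q) ≥ ω + μ + 1 ≥ 9/4. If q₁ is small, then q₁ + p < γ, and (D) gives w(Q) ≥ 9/4.

In each case the loss is at most 1. ∎

Figure 5 of [5] shows that the bound is attained asymptotically.

**COROLLARY.** *The maximum of BFD(L)/FFD(L) over lists with L\* = k has upper limit exactly 10/9 as k → ∞.*

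## 5. Upper bounds for first-fit decreasing

Now take 𝒬 = FFD and 𝒫 = BFD. Order the regular bins by γ, breaking ties by index. The words *before* and *after*, applied to bins, refer to this order.

For k = 2, 3, 4, let Bₖ be the first bin with |P| ≥ k, and let γₖ be its value of γ. Put

θₖ = (γₖ − x)/(k − 1),

with θₖ = ∞ if there is no such bin. The first k − 1 items of P in Bₖ go into gaps of at least 2x, and the last of them is at most θₖ. The best-fit rule therefore gives:

(5.1) If a bin after Bₖ has a small p₁, then p₁ ≤ θₖ.

Every small item given a bonus below exceeds some θₖ, so the hypothesis on bonuses in Lemma 3.3 holds.

We disregard the bins Bₖ. We also disregard any bin in which the first two items of a list are small, both go into gaps of at least 2x, and lie on opposite sides of 1/7 or of θ₄. In either run, no other wide bin starts its list between two such items, so there are O(1) of these bins.

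**LEMMA 5.1.** *Let t > 1/6. If some bin has γ ≥ 2t, and its items p₁ and q₁ are distinct with max(p₁, q₁) ≥ t, then every bin with |P| ≥ 3 has γ < 5/12.*

*Proof.* By Lemma 3.2 there is an inversion with g > 1/3 and h > 1/6. By Lemma 3.1 its right bin is a 2-bin, whose second core item lies in (1/3, 5/12) and fits in no 1-bin. The earlier items are placed identically. They are also large, since the existence of a bin with |P| ≥ 3 forces x < 1/6. ∎

**THEOREM 5.2.** *For all lists L, FFD(L) ≤ (10/9)BFD(L) + O(1).*

*Proof.* We choose bonuses so that all but O(1) bins lose at most 1.

**Case 1. No wide bin has a large item in P or Q.** Then every list P with |P| ≥ 2 consists of small items, and every wide bin has |Q| ≥ 2.

Let φ be the last q₁ among the bins with |Q| = 2 < |P|. Then φ > θ₃. Define χ(u) = 0 unless φ exists and u ⪰ φ. For u ⪰ φ, put χ(u) = 1 if u + φ > γ₃, and χ(u) = 1/2 otherwise.

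**CLAIM 5.2.1.** *If |Q| = 2 < |P|, then χ(Q) ≥ 1, except possibly in the bin of φ. If |P| = 2, then χ(P) ≤ 1. If |P| ≥ 3, then χ(P) = 0.*

*Proof.* Every other bin with |Q| = 2 < |P| lies left of the bin of φ and cannot take φ. So either q₂ precedes φ, or q₁ + φ > γ₃. Bins after B₃ have χ(P) = 0 by (5.1). In a bin before B₃, p₂ ⪰ φ implies p₁ + φ ≤ γ₃, so both items have χ = 1/2. ∎

Let ε be the maximum of e(p₂) over the bins with |P| = 2 in which p₁ and q₁ are distinct items, or 0 if there are none. Any bin with |P| = 2 has raw loss at most ε if |Q| ≥ 2, and at most 1 + ε if |Q| = 1. By Lemma 5.1,

(5.2) if ε > 1/2 and B₃ exists, then γ₃ < 5/12.

Either ω ≤ 4/3 or ω ≥ 3/2. Put λ = 1/16 in the first case and λ = 0 in the second, and let μ = 1 − ε − 2λ. An item u > θ₂ gets a bonus of 1. Any other item gets μχ(u), plus λ if u > θ₄.

*Bins with |P| ≤ 2.* If |P| = 1, the loss is at most 1. If |P| = 2, the bonus of P is at most μ + 2λ = 1 − ε. If moreover |Q| = 1, then q₁ > θ₂. In both cases the loss is at most 1.

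*Bins with |P| = 3.* The second term is nonpositive because q₁ < p₁ + p₃. So the raw loss is at most

(5.3) w(p₁) − ω + w(p₃) − w(q₃),

where p₃ < 1/6. The bonus of P is at most 3λ, which settles the case |Q| ≥ 3. If |Q| = 2, the loss is at most

e(p₃) + ε + 5λ − (ω − w(p₁)).

For ω ≤ 4/3 this is at most 2/3 + 5/16. For λ = 0 and ε ≤ 1/2 it is at most 1. For ε > 1/2, (5.2) gives p₁ ≤ θ₃ < 1/6. Then ω − w(p₁) ≥ ε − 1/2, and the loss is again at most 1.

*Bins with |P| = 4.* Here P has no bonus, p₁ ≤ θ₄ < 1/7, p₄ < 1/8, and w(q₁) = w(q₂) = ω. If |Q| ≤ 3, then q₁ exceeds θ₄, and hence so does q₂.

If q₁ > 1/6, Lemma 5.1 gives θ₄ < 1/9. The same holds if q₁ ≤ 1/6 and |Q| = 2, because then 3θ₄ < q₁ + q₂. In both situations w(P) = 4. So when |Q| = 2, the loss is at most 4 − (2ω + 1 − ε) ≤ 1.

Let |Q| ≥ 3. If the third term is positive, then q₁ ≤ 1/6 and p₁ + p₂ + p₄ < q₁ + q₂ ≤ 1/3. This forces p₃ < 1/8 and p₄ < 1/9. Whether or not it is positive, the last two terms therefore total at most 9/8 − w(q₄). This suffices if |Q| ≥ 4. If |Q| = 3, the excess 1/8 is paid by the bonuses 2λ when ω ≤ 4/3, and by the first two terms when ω ≥ 3/2.

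**Case 2. Some wide bin has a large item in P or Q.**

**CLAIM 5.2.2.** *Let y be a large item in a list of a wide bin. Every bin satisfies 2γ + y < 1. At time y, every bin with γ ≥ y has its fixed part complete.*

*Proof.* By Lemma 3.2 there is a first time u at which FFD has an inversion with g ≥ 3x and h ≥ u, and u ⪰ y. The right bin of this inversion is a 2-bin. Its second core item c satisfies 3x < c ≤ (1 − h)/2.

The runs agree up to c, since a disagreement would give an earlier inversion of this kind. So every 1-bin has γ < c ≤ (1 − y)/2, and has gap less than 4x from time c on. The other bins have γ < 1/3, and y ≤ h < 1/3. This proves the inequality.

If γ ≥ y, the core items of the bin exceed y. A later large item of the fixed part would need a gap of at least 4x, and none remains. ∎

In particular γ < 2/5 < 4x for every bin. Thus |P| ≤ 3, and p₁ < 3x whenever |P| ≥ 2. The claim and the best-fit rule also give:

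(5.4) If a wide bin has a large p₁ = y, then every bin before it with γ ≥ y has started its list P before time y.

Hence every bin with |P| = 2 and large p₁ comes before B₃.

Write θ = θ₂ and E = ω − 1. Let d be the maximum of 0 and the numbers e(p₁) + e(p₃) − E over the bins with |P| = 3. In these bins p₁ < 1/6 and p₃ < 1/7. If p₁ > 1/7, then p₂ > 1/7 and so p₃ < 1/8. Thus e(p₁) + e(p₃) ≤ 5/8. It follows that d ≤ min(E, 2/7), that d ≤ max(0, 5/8 − E), and hence that

(5.5) E + 2d ≤ 1.

In both schemes below, every item exceeding θ₃ has bonus at least d, and no list P with |P| = 3 has any bonus.

Call a bin with |P| = 3 *blocked* if q₁ + p₂ > γ. An unblocked one has raw loss at most d if |Q| ≥ 3. If |Q| = 2, it has raw loss at most 1 + d, and q₁ > θ₃. So unblocked bins lose at most 1. In a blocked bin q₁ > p₁ + p₃ is large, and the raw loss is at most w(P) − ω − (|Q| − 1).

Call a bin *high* if |P| = 2 and p₁ > θ. By (5.1) and (5.4), a high bin has a large p₁ > γ₂ = θ + x.

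*Case 2a. There is a high bin.* Then θ < 2x. Let η + x be the value of γ in the first high bin. All high bins have p₁ ≤ η by (5.4), and γ₂ < η ≤ γ₃ − x. In a bin with |P| = 3 we have p₃ ≤ θ, so Claim 5.2.2 gives 7p₃ + x < 1. Hence e(p₃) ≤ 1/7 and d ≤ 1/7.

Let ε be the maximum of e(u) over the items u ≤ θ. Put μ = ε + 2d, which is at most 1 by (5.5). The bonus is d on (θ₃, θ], μ on (θ, η], and 1 + μ above η.

If |P| = 1 and p₁ > η, then either |Q| ≥ 2 or q₁ > θ. So every bin with |P| = 1 loses at most 1. A bin with |P| = 2 that is not high loses at most ε + 2d if |Q| ≥ 2, and at most 1 + ε + 2d − μ = 1 otherwise.

A blocked bin has raw loss at most 3 + ε + d − |Q|. Its item q₁ exceeds θ, and exceeds η if |Q| = 1. So it loses at most 1.

Now take a high bin, with P = (y, s). Suppose first that q₁ is large. Then W(q₁) ≥ W(y), and either q₂ exists or q₁ > η. So the loss is at most W(s) − 1. If s ≤ θ, this is at most ε + d ≤ 1.

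If s > θ, it equals e(s) + ε + 2d. Claim 5.2.2 gives 3y + 2s < 1, and so 3θ + 2s < 7/10. Thus θ < 1/7 and ε ≤ 2/7. There are three possibilities.

- If d > 0, then E + d ≤ ε + 1/7, and the loss is at most 2ε + 2/7 ≤ 6/7.
- If d = 0 and s ≤ 1/6, the loss is at most 1/2 + 2/7.
- If d = 0 and s > 1/6, then θ < 1/8, and the loss is at most 4/5 + 1/8.

Suppose next that q₁ is small. The raw loss is then nonpositive. By Lemma 3.4 the bin is not a 1-bin, so γ < 1/3 and θ + s < 7/30. If s ≤ θ, then ε ≤ 2/7, and the bonus of P is at most μ + d ≤ 5/7. If s > θ, then θ < 1/8, and the bonus is 2μ ≤ 2(1/8 + 2/7) < 1.

*Case 2b. There is no high bin.* A blocked bin has q₁ > γ − p₂ ≥ θ₃ + x and q₁ > 2p₃. Claim 5.2.2 then gives 5θ₃ + 3x < 1 and p₃ < 1/8. So p₁ < 1/7 and w(P) ≤ 3 + 39/56.

Let β be the maximum of 0 and the numbers w(P) − 3 − E over the blocked bins. If β > 0, then

E + β + d ≤ 39/56 + 2/7 < 1.

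Let y\* be the last q₁ among the bins with |P| = 3 and |Q| = 1, so that y\* > 2θ₃. If there is no such bin, ignore the conditions involving y\*. The bonus of an item u is the largest of the following that applies, or 0 if none does:

- d, if u > θ₃;
- β, if u is large or u > y\* − x;
- 1, if u > θ;
- 1 + β, if u ⪰ y\*.

Blocked bins have raw loss at most 3 + β − |Q|, and so lose at most 1. If |P| = 1 and p₁ ⪰ y\*, then either |Q| ≥ 2 or q₁ > y\* − x. So all bins with |P| = 1 lose at most 1.

Let |P| = 2. We cannot have p₁ ⪰ y\*, since then p₁ would be large and γ > γ₃. Also q₁ > θ if |Q| = 1. So the loss is at most E plus the bonus of P. By (5.5) and the bound on E + β + d, this is at most 1 unless β > d and p₂ > y\* − x. In that event it is at most E + 2β.

If θ₃ ≤ 1/8, then E + β ≤ 3/8, and we are done. Suppose θ₃ > 1/8. Then γ₃ > 1/3, so the bin of y\* is a 1-bin. The present bin has

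γ > 2y\* − 2x ≥ y\* > 1/4 and 2γ₃ + γ > 8θ₃ > 1.

By (B) and (C) it too is a 1-bin. Since p₁ > θ₃, it comes before B₃, and hence before the bin of y\*.

Suppose its list Q were still empty at time y\*. Then y\* would fit in it, by Claim 5.2.2, so it would lie right of the bin of y\* and have a smaller gap. This would be an inversion of 1-bins with g + h > 1/3 + 1/4, contrary to Lemma 3.1.

So q₁ precedes y\* and has bonus 1 + β. The loss is at most (1 + E + 2β) − (1 + β) = E + β < 1. ∎

**THEOREM 5.3.** *If L ⊆ (1/8, 1], then FFD(L) ≤ (11/10)BFD(L) + O(1).*

*Proof.* We show that all but O(1) bins lose at most 9/10. Since x > 1/8, Claim 5.2.2 excludes Case 2 of the preceding proof, and |P| ≤ 3 in every bin. We keep φ, χ and ε from Case 1.

Let σ be the maximum of 9/10 and the raw losses of the bins with |P| = 3 and |Q| = 2. By (5.3), σ ≤ 3/2. In both schemes below, the bins with |P| = 3 and |Q| ≥ 3 lose at most 1/2.

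Suppose first that ε + σ ≤ 17/10. Give a bonus of 9/10 to the items exceeding θ₂, and (σ − 9/10)χ(u) to the others. Bins with |P| = 1 or 3 lose at most 9/10. Bins with |P| = 2 lose at most 1 + ε + (σ − 9/10) − 9/10 ≤ 9/10.

Suppose now that ε + σ > 17/10. Then σ > 9/10. By (5.3), the bin attaining σ has w(p₁) + w(p₃) > 27/10. So w(p₁) > 4/3, which implies 6θ₃ + x > 1. Hence γ₃ > (1 + 2x)/3 > 5/12, and ε ≤ 1/2 by (5.2). Put τ = 1 − 2γ₃, and note that τ < 2θ₃ − x and τ < γ₃/2.

Give a bonus of (3/5)χ(u) to each item u ≤ θ₂. Give an item u > θ₂ a bonus of 6/5 if u ⪰ φ and u > τ, and 9/10 otherwise. The bonus is nonincreasing along L. Bins with |P| = 3 lose at most 3/2 − 3/5 = 9/10.

Let |P| = 2 and |Q| ≥ 2. If the raw loss is nonpositive, the loss is at most 3/5. Otherwise q₁ precedes p₁, and the loss is at most 1/2 + 3/10.

Let |P| = 2 and |Q| = 1. If χ(P) ≤ 1/2, the loss is at most 3/2 + 3/10 − 9/10. If χ(P) = 1, then either p₂ ⪰ φ and q₁ > 2θ₃ − x, or q₁ > p₁ > γ₃/2. Either way q₁ has bonus 6/5, and the loss is at most 3/2 + 3/5 − 6/5. Both bounds equal 9/10.

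Finally, let P = (p₁) with bonus 6/5. The bin is narrow, since otherwise p₁ would be small and (5.1) would give p₁ ≤ θ₂. If Q were still empty at time φ, then φ would fit in this bin, which would therefore lie right of the bin of φ. That gives an inversion with g ≥ γ₃ and h > 1 − 2γ₃, contrary to Lemma 3.1. So q₁ precedes φ and has bonus at least 3/10. The loss is at most 9/10. ∎

The 11/10 example in Fig. 6 of [5] has all its items above 1/8. We therefore obtain the following.

**COROLLARY.** *As k → ∞, the upper limit of the maximum of FFD(L)/BFD(L) over lists L ⊆ (α, 1] with L\* = k is exactly 11/10 for α = 1/8. For 0 ≤ α < 1/8, it lies in [247/224, 10/9].*

## 6. Concluding remarks

Two questions are left open.

(i) What is the worst asymptotic value of FFD(L)/BFD(L) on unrestricted lists? It lies between 247/224 = 1.1026… and 10/9 = 1.1111…. By Theorem 5.3 and the volume bound, in any example that improves asymptotically on Theorem 2.1, the last bin of FFD is opened by an item in (23/247, 1/8].

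(ii) What are the best additive constants in Theorems 4.1, 5.2 and 5.3? Our proofs disregard a bounded number of bins, and we have made no effort to keep that number small.

## References

[1] B. S. Baker, *A new proof for the first-fit decreasing bin-packing algorithm*, J. Algorithms, 6 (1985), pp. 49–70.

[2] G. Dósa, *The tight bound of First Fit Decreasing bin-packing algorithm is FFD(I) ≤ (11/9)OPT(I) + 6/9*, Proc. ESCAPE 2007, Lecture Notes in Comput. Sci. 4614, pp. 1–11.

[3] M. R. Garey, R. L. Graham and J. D. Ullman, *Worst-case analysis of memory allocation algorithms*, Proc. 4th ACM Symposium on Theory of Computing, 1972, pp. 143–150.

[4] D. S. Johnson, *Near-optimal bin packing algorithms*, Ph.D. thesis, Massachusetts Institute of Technology, 1973.

[5] D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey and R. L. Graham, *Worst-case performance bounds for simple one-dimensional packing algorithms*, SIAM J. Comput., 3 (1974), pp. 299–325.

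[6] A. Levin, *Comparing the costs of Any Fit algorithms for bin packing*, Oper. Res. Lett., 50 (2022).
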